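# Optimal Manipulation of Structural Graph Clustering with Arbitrarily Small Threshold Slack

Claude

*Autonomous unpublished manuscript*

***Abstract*—Structural graph clustering (SCAN) calls a vertex a core if at least μ vertices in its neighborhood have similarity at least ϵ with it. Li et al. proposed to measure the robustness of SCAN by two problems: maximize the ϵ-neighborhood of a target with k inserted edges (MN), and make the target a core with the fewest inserted edges. They gave hardness results and a heuristic. We solve both problems on every graph, with no loss in the budget or the neighborhood size, provided that the output is evaluated at a threshold ϵ−δ. The algorithm is deterministic and runs in time $n^{O(\epsilon^{-4}\delta^{-2}\log^2(2/\delta))}$. It either certifies that no k insertions make the target a core at threshold ϵ, or finds at most k that do so at threshold ϵ−δ. Under the Exponential Time Hypothesis, the exponent cannot be improved to $o(\delta^{-2})$ for any fixed rational ϵ in (0,1). For fixed ϵ<1 and graphs of bounded arboricity, we also obtain polynomial-time approximation schemes for both problems with no threshold slack.**

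***Index Terms*—Structural graph clustering, Manipulation, Certified robustness, Approximation scheme**

## I. Introduction

A clustering computed on an open network is only trustworthy if a few planted edges cannot overturn it. This paper studies how many inserted edges it takes to promote a vertex in structural graph clustering.

### A. Structural Graph Clustering

SCAN [2] compares adjacent vertices by the cosine similarity of their closed neighborhoods. The **ϵ-neighborhood** of a vertex consists of the vertex and those neighbors whose similarity with it is at least ϵ. A vertex is a **core** if this set has at least μ members. Clusters grow from the cores. The vertices left over are hubs and outliers, and outliers are often reported as anomalies.

### B. Motivations

Li et al. [1] introduced the **maximum ϵ-neighborhood problem** (MN): insert at most $k$ edges to make the ϵ-neighborhood of a target $t$ as large as possible. Their **dual problem** asks for the fewest insertions that make $t$ a core. They reported that MN is NP-hard and APX-hard, by a reduction in which ϵ depends on the instance. They also designed a greedy heuristic, with no approximation guarantee.

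Their purpose was to assess the robustness of SCAN, and a heuristic can do only half of this. If it finds an attack, the target is vulnerable. If it finds none, nothing follows. A proof of robustness requires a bound on the *best* attack.

We obtain such a bound by allowing a small tolerance around the similarity threshold. Tolerances of this kind are already used in fast implementations of SCAN [4]–[6].

### C. Contributions

Throughout, an attack only inserts edges, and each edge has unit cost, as in [1].

- *An optimal attack, up to the slack* (Section IV). For fixed $0<\delta<\epsilon\le1$, a polynomial-time algorithm inserts at most $k$ edges and makes the $(\epsilon-\delta)$-neighborhood of $t$ at least as large as the best ϵ-neighborhood that $k$ edges can produce. The graph, $k$ and μ are unrestricted. The same guarantee holds for the dual problem, and for moving an outlier into some cluster.
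- *Certificates* (Section IV). When the algorithm finds no attack within the budget, no such attack exists against exact SCAN at threshold ϵ.
- *A nearly matching lower bound* (Section III). For fixed ϵ, the exponent of the running time is $O(\delta^{-2}\log^2(2/\delta))$. Under the Exponential Time Hypothesis (ETH), it cannot be $o(\delta^{-2})$ when $\epsilon<1$.
- *Results without slack* (Section V). For fixed $\epsilon<1$, both problems have a polynomial-time approximation scheme on graphs of bounded arboricity. On any graph, the ϵ-neighborhood size can be nearly maximized in quasi-polynomial time for all but a small fraction of thresholds.

These are complexity results. The exponents are large, and we do not claim that the algorithms are practical.

### D. Related Work

**Clustering Manipulation.** The closest work is [1]. We know of no earlier approximation scheme for either of its problems, with or without slack. Other work attacks DBSCAN [7], studies the parameterized complexity of lowering similarities by edge deletions [8], and certifies randomly smoothed community detection [9]. Our certificates concern SCAN itself. Most other research on SCAN concerns its speed [3]–[6].

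**Approximation Schemes.** Guessing neighborhood counts and then solving a linear program is the method of Arora, Karger and Karpinski [10]. Relaxing a radius while keeping a count exact is known for strings [11], [12] and Euclidean balls [13]. There, one center is chosen among fixed objects. In MN the attacker also edits the objects, one edge can serve two of them, and the objects are themselves elements of the center.

We use the potential argument behind weak regularity [16], [17], and pipage rounding [18] with concave pessimistic estimators [19]. We also use quadratic regularization, as in sparse optimal transport [20].

**Lower Bounds.** Cygan et al. [14] exclude time $f(\delta)n^{o(1/\delta)}$ for $(1+\delta)$-approximating Closest String under ETH. We borrow their ideas of (nearly) orthogonal identifiers and of constraints that forbid pairs. We superimpose the identifiers by a majority vote, which gives the exponent $\delta^{-2}$. A related square-root effect appears in [15].

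## II. Preliminary

### A. Structural Graph Clustering

Let $G(V,E)$ be a simple undirected graph with $n\ge2$ vertices. Write $N_G[u]$ for the closed neighborhood of $u$, and $d_G[u]=|N_G[u]|$. All numerical input parameters are rational.

**Definition 1** (Similarity and Core). Let
$$\sigma_G(u,v)=\frac{|N_G[u]\cap N_G[v]|}{\sqrt{d_G[u]\,d_G[v]}},\qquad N_G^\epsilon[u]=\{v\in N_G[u]:\sigma_G(u,v)\ge\epsilon\}.$$
The vertex $u$ is a core if $|N^\epsilon_G[u]|\ge\mu$.

A vertex belongs to some cluster exactly when it lies in the ϵ-neighborhood of a core, possibly itself.

### B. Problem Formulation

Fix a target $t$. An **attack** is a set $F$ of non-edges, and $G+F$ is the graph after their insertion. A vertex is **ϵ-similar** if it lies in $N^\epsilon_{G+F}[t]$.

**Definition 2** (MN and Its Dual). $\mathrm{OPT}_\epsilon(k)$ is the maximum of $|N^\epsilon_{G+F}[t]|$ over attacks with $|F|\le k$. For $\mu\le n$ and $R\subseteq V\setminus\{t\}$, $\mathrm{COST}_\epsilon(\mu,R)$ is the least $|F|$ for which $N^\epsilon_{G+F}[t]$ has size at least μ and contains $R$. We omit $R$ when it is empty.

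For $v\ne t$, put $\Gamma(v)=N_G[v]\cup\{t\}$ and $d_v=|\Gamma(v)|$. Let $\overline E(X)$ be the set of non-edges with both ends in $X\setminus\{t\}$.

Given an attack $F$, let $X=N_{G+F}[t]$. Discarding the inserted edges that have an end outside $X$ lowers no similarity between $t$ and a vertex of $X$. So it suffices to consider **normal attacks** $(X,H)$. Such an attack joins $t$ to all of $X\supseteq N_G[t]$ and inserts a set $H\subseteq\overline E(X)$. Its size is $|X|-d_G[t]+|H|$.

For $v\in X\setminus\{t\}$, let $a_v=|\Gamma(v)\cap X|$, and let $x_v$ be the degree of $v$ in $H$. After the attack,
$$\sigma(t,v)=\frac{a_v+x_v}{\sqrt{|X|(d_v+x_v)}}. \tag{1}$$
This is increasing in $x_v$, because $a_v\le d_v$. The numerator is at most $\min\{|X|,d_v+x_v\}$, so every ϵ-similar $v$ satisfies
$$\epsilon^2|X|\le a_v+x_v\le d_v+x_v\le |X|/\epsilon^2. \tag{2}$$

**Example 1.** Let $G$ be a star with center $t$ and seven leaves, and let $\epsilon=0.6$. By (1), a leaf has similarity $\sqrt{(2+x_v)/8}$, so it needs $x_v\ge1$. A matching of three edges promotes six leaves. Promotion costs are therefore shared between vertices.

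**Definition 3** (Plan). A plan is a pair $(X,S)$ with $N_G[t]\subseteq X$ and $S\subseteq X\setminus\{t\}$. Its **price** at threshold ϵ is the least size of a normal attack $(X,H)$ that makes all of $S$ ϵ-similar. The price is infinite if there is no such attack.

**Lemma 1.** *The price of a plan, and an attack attaining it, can be computed in polynomial time. The price depends only on $S$, $|X|$ and $(a_v)_{v\in S}$.*

*Proof.* By (1), each $v\in S$ imposes a lower bound on $x_v$ that depends only on $d_v$, $a_v$ and $|X|$. So we seek a largest set $\overline E(X)\setminus H$ subject to upper bounds on its degrees. This is maximum simple $b$-matching, which is solvable in polynomial time [21].

Pairs with no end in $S$ are useless. Pairs whose only end in $S$ is $v$ serve only $v$, and there are $|X|-a_v-|S\setminus\Gamma(v)|$ of them. This gives the second claim. □

## III. Theoretical Results

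We first show what any algorithm must pay for a slack of δ.

**Theorem 1.** *Fix a rational $\epsilon\in(0,1)$ and assume ETH. There is no computable $f$ for which an algorithm, given $(G,t,k,\mu,\delta)$, distinguishes $\mathrm{OPT}_\epsilon(k)\ge\mu$ from $\mathrm{OPT}_{\epsilon-\delta}(k)<\mu$ in time $f(\delta)\,n^{o(1/\delta^2)}$.*

*Proof.* Under ETH, $K$-Clique on $m$ vertices has no algorithm with running time $f(K)m^{o(K)}$ [22]. By adding a universal vertex if needed, and then isolated vertices, we may assume that $K\ge3$ is odd and $m$ is a power of two.

A *label* is a pair $(i,a)\in[K]\times[m]$. Two distinct labels $(i,a)$ and $(i',a')$ *conflict* unless $i\ne i'$ and $aa'$ is an edge. A $K$-clique exists exactly when there are $K$ labels with no conflict among them.

**The set system.** Let $\xi_1,\dots,\xi_m\in\{\pm1\}^m$ be the rows of a Hadamard matrix. For an integer $J$ chosen below, put
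$$\Omega_0=\{\pm1\}^K\times[m]\times[J],\qquad \Omega=\Omega_0\times\{1,2\},\qquad M=|\Omega|.$$
For a label $u=(i,a)$, define $\chi_u(b,\omega,j)=b_i\,\xi_a(\omega)$ on $\Omega_0$. Let
$$\tau=\mathbb E_b\big[b_1\,\mathrm{sign}(b_1+\dots+b_K)\big]=2^{1-K}\binom{K-1}{(K-1)/2}=\Theta(K^{-1/2}).$$
We define two kinds of sets. Each has size $M/2$ and carries a *demand*.

- For each label $u$, the *choice set* $C_u=\{\chi_u=1\}\times\{1,2\}$ has demand $\frac M4(1+\tau)$.
- For each ordered conflicting pair $(u,u')$, the *guard set* $C_{uu'}=(\{\chi_u=-1\}\times\{1\})\cup(\{\chi_{u'}=-1\}\times\{2\})$ has demand $\frac M4(1-\frac\tau2)$.

If $u$ and $u'$ conflict, then $C_u,C_{u'},C_{uu'},C_{u'u}$ cover every point of Ω exactly twice. Their demands sum to $M+\tau M/4$.

**The graph.** Let $g$ be the number of guard sets. Put
$$w=\lfloor64/\tau\rfloor+1,\qquad w'=wKm,\qquad \Lambda=\lceil\max\{8/\epsilon^2,\,3/(1-\epsilon)\}\rceil.$$
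Create a set $\mathcal C$ of *candidates*, with $w$ copies of each choice set and $w'$ copies of each guard set. For $v\in\mathcal C$, write $C(v)$ for its set and $r_v$ for its demand. Take the least $J$ for which $M\ge\max\{|\mathcal C|+2,\,64/\tau\}$.

The vertices of $G$ are $t$, the candidates, the points of Ω, and a set $P$ of $\Lambda M$ padding vertices. Join $t$ to $P\cup\mathcal C$. Join each candidate $v$ to $C(v)$ and to $p_v$ vertices of $P$.

To define $p_v$, let $D^-=d_G[t]$ and $D^+=D^-+M/2$. Then $\Lambda M\le D^-\le D^+\le(\Lambda+2)M$. Put
$$\nu(p)=\epsilon\sqrt{D^+(p+M/2+2)}-p-2,$$
and let $p_v$ be the least integer $p\ge0$ with $\nu(p)\le r_v$. The choice of Λ gives $\nu(0)\ge2M-2>r_v$ and $\nu(\Lambda M-M/2-2)<0$. Also $\nu(p)\ge\nu(p-1)-1$. Hence
$$d_v=p_v+M/2+2\le D^-,\qquad r_v-1<\nu(p_v)\le r_v. \tag{3}$$
Finally, set
$$k=M/2,\qquad \mu=1+wK+w'g,\qquad \delta=\frac{\tau}{64(\Lambda+2)}<\epsilon/2.$$

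*Clique ⇒ attack.* Let $(1,a_1),\dots,(K,a_K)$ be labels without conflict. Put $\phi=\mathrm{sign}\sum_i\chi_{(i,a_i)}$ and $T=\{\phi=1\}\times\{1,2\}$. Then $|T|=M/2$. Substituting $b_i'=b_i\xi_{a_i}(\omega)$ gives
$$\mathbb E[\phi\,\chi_{(i,a)}]=\tau\,\mathbb E_\omega[\xi_a\xi_{a_i}].$$
This equals τ for the $K$ chosen labels and $0$ for all other labels. Moreover,
$$|T\cap C_u|=\tfrac M4\big(1+\mathbb E[\phi\chi_u]\big),\qquad |T\cap C_{uu'}|=\tfrac M4\big(1-\tfrac12\mathbb E[\phi\chi_u]-\tfrac12\mathbb E[\phi\chi_{u'}]\big).$$
So $T$ meets the demands of $K$ choice sets and of all guard sets. Join $t$ to $T$. By (3), every copy of these sets becomes ϵ-similar. Thus $\mathrm{OPT}_\epsilon(k)\ge\mu$.

*Attack ⇒ clique.* Suppose that $|F|\le k$ and $|N^{\epsilon-\delta}_{G+F}[t]|\ge\mu$. Let $T\subseteq\Omega$ be the set of new neighbors of $t$. Call a vertex other than $t$ *light* if it meets at most $\tau M/64$ edges of $F$, and *heavy* otherwise. Fewer than $w$ vertices are heavy.

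A light vertex of $P\cup\Omega$ has degree at most $2M$. Its similarity with $t$ is therefore at most $\sqrt{2/\Lambda}\le\epsilon/2<\epsilon-\delta$. Consequently, more than $w(K-1)+w'g$ candidates are both light and $(\epsilon-\delta)$-similar. Call them *good*.

There are only $w'g$ guard copies, so at least $K$ choice sets have a good copy. There are only $w'$ choice copies, so every guard set has a good copy.

A good candidate $v$ satisfies
$$p_v+2+|T\cap C(v)|+\tau M/64\ \ge\ \epsilon\sqrt{(D^-+|T|)\,d_v}-\delta D^+.$$
Since $d_v\le D^-$, the square root has derivative at most $1/2$ as a function of $|T|$. It is therefore at least $\sqrt{D^+d_v}-\frac12(M/2-|T|)$. Using (3), $\delta D^+\le\tau M/64$ and $1\le\tau M/64$, we get
$$|T\cap C(v)|>r_v-\tfrac12(M/2-|T|)-3\tau M/64.$$
Suppose that two choice sets with good copies have conflicting labels $u,u'$. Summing the last inequality over $C_u,C_{u'},C_{uu'},C_{u'u}$ gives $2|T|>2|T|+\tau M/16$, which is impossible. So there are $K$ labels without conflict.

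For fixed ϵ, the graph has $2^{O(K)}m^3$ vertices, and $\delta^{-2}=\Theta(K)$. The supposed algorithm would therefore contradict ETH. □

## IV. Algorithmic Results

This section proves the main theorem. The proofs of its lemmas are in the Appendix.

**Theorem 2.** *Let $0<\delta<\epsilon\le1$. Given any $G$, $t$, $\mu\le n$ and $R\subseteq V\setminus\{t\}$, a deterministic algorithm finds an attack $F$ with*
$$|F|\le\mathrm{COST}_\epsilon(\mu,R),\qquad |N^{\epsilon-\delta}_{G+F}[t]|\ge\mu,\qquad R\subseteq N^{\epsilon-\delta}_{G+F}[t].$$
*Its running time is $n^{O(\epsilon^{-4}\delta^{-2}\log^2(2/\delta))}$.*

### A. Overview

By Lemma 1, it suffices to find a good plan. There are three obstacles.

1. The shared edges $H$ can form an arbitrary graph. Section IV-B replaces them by one number per vertex, while saving enough budget to pay for later errors.
2. The new neighborhood $X$ may be much smaller than $V$, so errors must be small relative to $|X|$. Section IV-C obtains such estimates from the degree bound (2).
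3. We may neither exceed the budget by one edge nor lose one vertex. Section IV-D rounds a linear program under both requirements.

We use the parameters
$$Q=\lceil50/(\epsilon\delta)\rceil,\qquad\eta=1/Q,\qquad q=Q^2+Q,\qquad D_0=\lceil200Q^2\ln Q\rceil.$$

### B. Replacing Shared Edges by Levels

A **level** is an integer in $\{0,\dots,q\}$. It is **high** if it exceeds $Q^2/2$, and **low** otherwise. Let $\mathrm{clip}(z)=\min\{1,\max\{0,z\}\}$, and define
$$\psi(i,j)=\mathrm{clip}\big((i+j-Q^2)/Q\big).$$
If $\psi(i,j)>0$, then $i$ or $j$ is high.

**Definition 4** (Labeling). A labeling gives each vertex one of the following states: *out*, *filler*, or *selected at level $i$* for some level $i$. Fillers have level 0, and vertices that are out have no level. The target is a filler.

Let $X$ be the set of vertices that are not out, and let $\ell(u)$ be the level of $u\in X$. The labeling defines a fractional edge set
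$$y_{uv}=\psi(\ell(u),\ell(v))\qquad\text{for } uv\in\overline E(X).$$
Write $y(v)$ for the weight at $v$, and $|y|$ for the total weight.

**Lemma 2.** *Let $(X,H)$ be a normal attack, let $S\subseteq X\setminus\{t\}$, and let $D=|X|$. There is a labeling with selected set $S$ and filler set $X\setminus S$ such that*
$$y(v)\ge x_v-35\eta D\quad\text{for all }v\in S,$$
$$|y|+16\eta D\cdot\#\{\text{high vertices}\}\le(1-\eta/2)|H|.$$

The second inequality is what keeps the budget exact. We will charge every edge to its high ends. Only high vertices then cause errors in the estimated cost, and the lemma reserves $16\eta D$ for each of them.

For a labeling, let $B_j$ be the number of vertices of level at least $j$. Let $A_{vj}$ be the number of these that lie in $\Gamma(v)$. For a function $f$ on levels and a vector $C=(C_0,\dots,C_q)$, put
$$\langle f,C\rangle=\sum_{j=0}^q\big(f(j)-f(j-1)\big)C_j,\qquad\text{where } f(-1)=0.$$
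Then $\langle f,B-A_v\rangle=\sum_{u\in X\setminus\Gamma(v)}f(\ell(u))$.

Let $f_i(j)=\psi(i,j)$. Let $g_i(j)$ equal $\psi(i,j)$ for low $j$, and $\psi(i,j)/2$ for high $j$. Then
$$y(v)=\langle f_{\ell(v)},B-A_v\rangle,\qquad |y|=\sum_{v\text{ high}}\langle g_{\ell(v)},B-A_v\rangle. \tag{4}$$
Both $f_i$ and $f_i-g_i$ are nondecreasing with values in $[0,1]$. Hence
$$|\langle f_i,C\rangle|\le\|C\|_\infty,\qquad|\langle g_i,C\rangle|\le2\|C\|_\infty. \tag{5}$$

### C. Estimating Neighborhood Counts

Let $V_D=\{v\ne t:d_v\le D/\epsilon^2\}$. By (2), when $|X|=D$ this set contains every ϵ-similar vertex other than $t$.

**Lemma 3.** *Let $D_0<D\le n$. In time $n^{O(\epsilon^{-2}Q^2\log^2Q)}$ one can construct a list of tables with the following property. For every labeling with $B_0=D$, some listed table $\hat A$ satisfies $|\hat A_{vj}-A_{vj}|\le\eta D$ for all $v\in V_D$ and all levels $j$.*

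### D. Global Selection

A **guess** consists of:

- integers $\hat B_0,\dots,\hat B_q\in[0,n]$, with $D:=\hat B_0>D_0$;
- integers $s_1,s_2\in[0,n]$ and $h\in[0,n^2]$;
- a table $\hat A$ from Lemma 3.

The intended values of $s_1$ and $s_2$ are the numbers of selected vertices inside and outside $N_G[t]$. The intended value of $h$ is $|H|$.

For $v\in V_D$ and a level $i$, define an estimated degree and a charge:
$$\hat x(v,i)=\langle f_i,\hat B-\hat A_v\rangle,\qquad \pi(v,i)=\begin{cases}\langle g_i,\hat B-\hat A_v\rangle+14\eta D,& i\text{ high},\\0,& i\text{ low}.\end{cases}$$
Call $(v,i)$ **admissible** if $v\in V_D$ and there are integers $a\in[1,d_v]$ and $x\in[0,n]$ with
$$a\le\hat A_{v0}+\eta D,\qquad x\le\hat x(v,i)+36\eta D,\qquad a+x\ge\epsilon\sqrt{D(d_v+x)}. \tag{6}$$
The total charge of a labeling is $\Pi=\sum_{v\text{ selected}}\pi(v,\ell(v))$.

The linear program of a guess chooses, for each vertex $u$, a probability distribution $z_u$ on its states. Its constraints are as follows.

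- **L1.** With probability one, $t$ is a filler, no vertex of $N_G[t]$ is out, all of $R$ is selected, and only admissible pairs are selected.
- **L2.** The expected numbers of selected vertices inside and outside $N_G[t]$ are $s_1$ and $s_2$.
- **L3.** $\mathbb E B_j=\hat B_j$ and $|\mathbb EA_{vj}-\hat A_{vj}|\le\eta D$, for all $j$ and all $v\in V_D$.
- **L4.** $\mathbb E\,\Pi\le(1-\eta/2)h$.

**Lemma 4.** *Let $(X,H)$ be a normal attack with $|X|>D_0$ that makes all of $S$ ϵ-similar, where $R\subseteq S\subseteq X\setminus\{t\}$. Then the program is feasible for some guess with $D=|X|$, $h=|H|$ and $s_1+s_2=|S|$.*

**Lemma 5.** *From a feasible solution for any guess, one can compute in polynomial time a labeling that obeys L1, selects exactly $s_1$ vertices inside and $s_2$ outside $N_G[t]$, and satisfies*
$$\Pi<h+1,\qquad|B_j-\hat B_j|\le2\eta D,\qquad|A_{vj}-\hat A_{vj}|\le3\eta D$$
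*for all levels $j$ and all selected $v$.*

**Lemma 6.** *From such a labeling, one can compute in polynomial time a plan $(X',S')$, where $S'$ is the selected set, whose price at threshold $\epsilon-\delta$ is at most $D-d_G[t]+h$.*

### E. Overall Algorithm

**Algorithm 1**

1. List all plans $(X,S)$ with $|X|\le D_0$, $|S|\ge\mu-1$ and $R\subseteq S$.
2. For every guess with $s_1+s_2\ge\mu-1$, solve the linear program. If it is feasible, add the plan given by Lemmas 5 and 6 to the list.
3. Price every listed plan at threshold $\epsilon-\delta$ by Lemma 1. Return the cheapest attack.

*Proof of Theorem 2.* Every listed plan has $|S|\ge\mu-1$ and $R\subseteq S$. Since $t$ is always similar to itself, it remains only to bound the cheapest price.

Take an optimal normal attack $(X,H)$ at threshold ϵ, and let $S$ be its set of ϵ-similar vertices other than $t$. If $|X|\le D_0$, Step 1 lists $(X,S)$. Otherwise, by Lemmas 4–6, Step 2 lists a plan of price at most $|X|-d_G[t]+|H|$. In both cases the output has size at most $\mathrm{COST}_\epsilon(\mu,R)$.

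Step 1 lists $n^{O(D_0)}$ plans. Step 2 considers $n^{O(q)}\cdot n^{O(\epsilon^{-2}Q^2\log^2Q)}$ guesses. Since $\delta<\epsilon$, we have $\log Q=O(\log(2/\delta))$, and the time bound follows. □

**Corollary 1.** *Within the time bound of Theorem 2, one can:*

1. *find at most $k$ edges $F$ with $|N^{\epsilon-\delta}_{G+F}[t]|\ge\mathrm{OPT}_\epsilon(k)$;*
2. *either certify that no attack of at most $k$ edges makes $t$ a core at threshold ϵ, or find one that does so at threshold $\epsilon-\delta$;*
3. *do the same as in part 2 with "a member of some cluster" in place of "a core".*

*Proof.* For part 1, try every $\mu\le n$ and keep the largest one whose output has at most $k$ edges. For part 2, an output with more than $k$ edges proves that $\mathrm{COST}_\epsilon(\mu)>k$. For part 3, also run the algorithm with each $u\ne t$ as the target and $R=\{t\}$, and take the cheapest output. □

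## V. Results at the Exact Threshold

We now remove the slack in three settings.

### A. Constant μ

**Lemma 7.** *On every graph, an optimal attack for the dual problem can be found in time $n^{O(\mu)}$.*

*Proof.* Enumerate the sets $S\subseteq V\setminus\{t\}$ of size $\mu-1$. Start from $X=N_G[t]\cup S$ and process the other vertices one at a time, either adding or skipping each. Keep one set $X$ for each attainable vector $(|X|,(a_v)_{v\in S})$. There are $n^{O(\mu)}$ such vectors. By Lemma 1, it suffices to price one set for each. □

### B. Sparse Graphs

In a graph of arboricity at most α, any $D$ vertices span at most $\alpha D$ edges. A large ϵ-neighborhood must then be expensive, and a small part of its cost buys a margin above the threshold. The following lemma is proved in the Appendix.

**Lemma 8.** *Suppose that a normal attack $(X,H)$ makes all of $S\subseteq X\setminus\{t\}$ ϵ-similar. Let $0<\kappa\le1$ and $r=\lceil\kappa|X|\rceil$. Then at most $r(|S|+1)$ further edges make all of $S$ $(\epsilon+\delta)$-similar, where $\delta=\epsilon^2(1-\epsilon^2)\kappa/4$.*

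As in [1], the *improvement* of an attack is $|N^\epsilon_{G+F}[t]|-|N^\epsilon_G[t]|$.

**Theorem 3.** *Fix $\epsilon\in(0,1)$. Let $0<\gamma<1/2$, and let $G$ have arboricity at most α. In time $n^{O(\alpha+\gamma^{-4}\log^2(1/\gamma))}$ one can find, at the exact threshold ϵ:*

1. *an attack of size at most $(1+\gamma)\mathrm{COST}_\epsilon(\mu)$ that makes $t$ a core;*
2. *an attack of at most $k$ edges whose improvement is at least $1-2\gamma$ times the best possible.*

*Proof.* Put $\kappa=\gamma^2\epsilon^2/32$ and $s_0=\lceil\max\{4(\alpha+1)/\epsilon^2,\,1/\kappa\}\rceil$. Take δ from Lemma 8. Lemma 7 solves the dual problem when $\mu\le s_0$. It also solves MN when $\mathrm{OPT}_\epsilon(k)\le s_0$.

In the remaining cases, take an optimal normal attack $(X,H)$. Let $S$ be its set of ϵ-similar vertices other than $t$, and put $D=|X|$ and $s=|S|\ge s_0$. Discard the edges of $H$ with no end in $S$. Summing (2) over $S$ gives
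$$\epsilon^2sD\le2s+2\alpha D+2|H|\le2(\alpha+1)D+2|H|. \tag{7}$$
Hence $|H|\ge\epsilon^2sD/4$. Since $\kappa D\ge1$, the number $r=\lceil\kappa D\rceil$ satisfies
$$rs\le2\kappa sD\le\gamma^2|H|/4. \tag{8}$$

*Part 1.* Lemma 8 and (8) give $\mathrm{COST}_{\epsilon+\delta}(\mu)\le(1+\gamma)\mathrm{COST}_\epsilon(\mu)$. Apply Theorem 2 with threshold $\epsilon+\delta$ and slack δ.

*Part 2.* Choose a uniformly random set $S_0\subseteq S$ of size $\lfloor\gamma s\rfloor$. Delete every edge of $H$ whose ends in $S$ all lie in $S_0$. Since $\gamma s\ge4$, each edge is deleted with probability at least $\gamma^2/4$. By (8), some choice of $S_0$ saves at least $rs$ edges.

The similarities of $S\setminus S_0$ are unchanged, and the saving pays for applying Lemma 8 to that set. So $\mathrm{OPT}_{\epsilon+\delta}(k)\ge1+(1-\gamma)s$. Corollary 1, with threshold $\epsilon+\delta$ and slack δ, attains this size at threshold ϵ.

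Let $s'=|N_G^\epsilon[t]|-1$. Applying (7) to the empty attack gives $s'\le2(\alpha+1)/\epsilon^2\le s/2$. The improvement is therefore at least $(1-\gamma)s-s'\ge(1-2\gamma)(s-s')$.

For MN we run both methods and keep the better result. The time bound follows from $s_0=O(\alpha+\gamma^{-2})$ and $\delta=\Theta(\gamma^2)$. □

### C. Most Thresholds

**Corollary 2.** *Fix $\beta,\gamma\in(0,1/2)$. For every $(G,t,k)$, there is a finite union of intervals, of total length at most $3\beta$, with the following property. For every threshold ϵ outside it, one can find at most $k$ edges $F$ with $|N^\epsilon_{G+F}[t]|\ge(1-\gamma)\mathrm{OPT}_\epsilon(k)$ in time $n^{\mathrm{polylog}\,n}$.*

*Proof.* Let $\delta=\beta\gamma/\lceil\ln n\rceil$. The function $\varphi(\epsilon)=\ln\mathrm{OPT}_\epsilon(k)$ is a nonincreasing step function with values in $[0,\ln n]$. Thus
$$\int_0^{1-\delta}\big(\varphi(\epsilon)-\varphi(\epsilon+\delta)\big)\,d\epsilon\le\delta\ln n\le\beta\gamma.$$
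The integrand exceeds γ on a set of length at most β. For every other $\epsilon\in[\beta,1-\beta]$, we have $\mathrm{OPT}_{\epsilon+\delta}(k)\ge(1-\gamma)\mathrm{OPT}_\epsilon(k)$. Apply Corollary 1 with threshold $\epsilon+\delta$ and slack δ. □

## VI. Conclusion

For any fixed threshold and slack, the number of insertions needed to promote a vertex in SCAN can be determined in polynomial time, up to that slack, on every graph. The result supplies both attacks and certificates. For $\epsilon<1$, the exponent is optimal under ETH up to a factor of $O(\log^2(2/\delta))$. Edge deletions, unequal edge costs and attacks that merge clusters are not covered here.

## Appendix

**Proof of Lemma 2.** Put $b=32\eta D$. Consider the convex program
$$\text{minimize }\ \Phi(y)=\sum_e\Big(y_e+\frac\eta2y_e^2\Big)\quad\text{over }y\in[0,1]^{\overline E(X)},$$
subject to $y(v)\ge(1-\eta)x_v-b$ for all $v\in S$. The point $y^0=(1-\eta)\mathbf 1_H$ satisfies each of these constraints with surplus $b$. Also $\Phi(y^0)\le(1-\eta/2)|H|$.

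Let $y^*$ be optimal. The constraints are affine, so there are Lagrange multipliers $\lambda_v\ge0$ such that $y^*$ minimizes
$$\mathcal L(y)=\Phi(y)-\sum_{v\in S}\lambda_v\big(y(v)-(1-\eta)x_v+b\big)$$
over the cube, and $\mathcal L(y^*)=\Phi(y^*)$. Therefore
$$|y^*|\le\Phi(y^*)\le\mathcal L(y^0)\le(1-\eta/2)|H|-b\sum_{v\in S}\lambda_v. \tag{9}$$
Set $\lambda_v=0$ on $X\setminus S$. Minimizing $\mathcal L$ one coordinate at a time gives
$$y^*_{uv}=\mathrm{clip}\big((\lambda_u+\lambda_v-1)/\eta\big).$$

Define $\ell(v)=\min\{q,\lfloor Q^2\lambda_v\rfloor\}$, and let $y$ be the fractional edge set of this labeling. If an end of $uv$ has level $q$, then $y_{uv}=y^*_{uv}=1$. Otherwise, rounding down gives $y^*_{uv}-2\eta\le y_{uv}\le y^*_{uv}$. So for $v\in S$,
$$y(v)\ge(1-\eta)x_v-b-2\eta D\ge x_v-35\eta D.$$
Every high vertex has $\lambda_v>1/2$, and $|y|\le|y^*|$. The second claim now follows from (9). □

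**Proof of Lemma 3.** Let $L$ be the least integer with $2^{L-1}>q$. Let $\mathcal I$ be the set of dyadic intervals of $\{0,\dots,2^{L-1}-1\}$. Each level lies in exactly $L$ of them. Each suffix $\{j,\dots,2^{L-1}-1\}$ is the disjoint union of a family $\mathcal I_j$ of at most $L$ of them.

Encode the labeling by $\phi\in\{0,1\}^{V\times\mathcal I}$, where $\phi(u,I)=1$ if $u$ has a level in $I$. For $v\in V_D$, let $w_{vj}$ be the indicator vector of $\Gamma(v)\times\mathcal I_j$. Then
$$\phi\cdot w_{vj}=A_{vj},\qquad\|\phi\|^2=LD,\qquad\|w_{vj}\|^2\le LD/\epsilon^2.$$

Put $\theta=\eta\epsilon^2/L$ and start from $p=0$. While some $(\phi-p)\cdot w_{vj}$ exceeds $\eta D$ in absolute value, add $\pm\theta w_{vj}$ to $p$, using the sign of that inner product. Each step lowers $\|\phi-p\|^2$ by at least
$$2\theta\eta D-\theta^2LD/\epsilon^2=\eta^2\epsilon^2D/L.$$
So the process stops within $L^2Q^2/\epsilon^2$ steps. At that point $\hat A_{vj}=p\cdot w_{vj}$ has the required accuracy.

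The vectors $w_{vj}$ do not depend on the labeling. We can therefore list the tables of all sums of at most $L^2Q^2/\epsilon^2$ vectors $\pm\theta w_{vj}$. There are at most $2n(q+1)\le2n^2$ such vectors, which gives the time bound. □

**Proof of Lemma 4.** Take the labeling from Lemma 2. Guess $\hat B=B$, the true values of $s_1$ and $s_2$, the value $h=|H|$, and the table from Lemma 3. Let each $z_u$ be concentrated on the state of $u$. Then L2 and L3 hold.

By (2), $S\subseteq V_D$. For $v\in S$, we have $a_v=A_{v0}\le\hat A_{v0}+\eta D$. By Lemma 2, (4) and (5),
$$x_v\le y(v)+35\eta D\le\hat x(v,\ell(v))+36\eta D.$$
So $(a_v,x_v)$ witnesses (6), and L1 holds.

For high $v$, (5) gives $\pi(v,\ell(v))\le\langle g_{\ell(v)},B-A_v\rangle+16\eta D$. Summing and using (4) and Lemma 2 gives L4. □

**Proof of Lemma 5.** Let $z$ be the feasible solution. All charges are nonnegative. Indeed, $\langle g_i,B-A_v\rangle\ge0$ for every labeling, so L3 and (5) give $\langle g_i,\hat B-\hat A_v\rangle\ge-2\eta D$.

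*The estimator.* A *test* consists of a level $j$, a sign $\varsigma\in\{\pm1\}$, and a set $U$. For a global test, $U=V$. For a test at $v\in V_D$, $U=\Gamma(v)$. Given a test, define
$$e_u=\varsigma\cdot\mathbf 1[u\in U\text{ and }u\text{ has level at least }j]+\mathbf 1[u\text{ is selected}].$$
This variable lies in $[-1,2]$ and vanishes when $u$ is out. Its value in any selected state is at least its value in any unselected state.

Let $m_u=\mathbb E_z e_u$. These numbers stay fixed from now on. Put $\theta=\eta/8$. For a global test and for a test at $v$, respectively, define
$$Z=e^{-\theta\eta D}\prod_ue^{\theta(e_u-m_u)},\qquad Z=\mathbf 1[v\text{ is selected}]\;e^{-\theta\eta D}\prod_{u\ne v}e^{\theta(e_u-m_u)}.$$
For independent states with distributions $z'$, let
$$\Psi(z')=\mathbb E_{z'}\Big[\frac{\Pi}{h+1}+\sum_{\text{tests}}Z\Big].$$

Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathbb E_ze^{\theta(e_u-m_u)}\le\exp(\theta^2\mathbb E_ze_u^2)$. Also $\sum_u\mathbb E_ze_u^2\le4D$. So a global test has
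$$\mathbb E_zZ\le e^{4\theta^2D-\theta\eta D}=e^{-\eta^2D/16}.$$
For a test at $v$, this bound is multiplied by the probability that $v$ is selected. These probabilities sum to at most $D$. Altogether the tests contribute at most
$$2(q+1)(D+1)e^{-\eta^2D/16}\le8Q^2D\,e^{-D/(16Q^2)}\le1600\,Q^{-8.5}\ln Q\le\eta/4.$$
Here we used that $De^{-D/(16Q^2)}$ decreases for $D\ge16Q^2$, together with $D\ge200Q^2\ln Q$ and $Q\ge50$. By L4, $\Psi(z)\le1-\eta/4$.

*Rounding the selection.* Let $p_u$ be the probability that $u$ is selected. We vary $p_u$ while keeping fixed the distributions of the state of $u$ conditional on being selected and on being unselected.

By L2, the $p_u$ have an integer sum on $N_G[t]$ and on its complement. So if one of these two groups contains a fractional $p_u$, it contains another fractional $p_{u'}$. Replace them by $p_u+\zeta$ and $p_{u'}-\zeta$.

Each $\mathbb EZ$ is a product over the vertices, and the factor of each vertex is nonnegative, affine and nondecreasing in its selection probability. Hence $\mathbb EZ$ is concave in ζ. The term $\mathbb E\Pi$ is linear in ζ. So Ψ does not increase at one of the two extreme feasible values of ζ. Moving there makes one more $p_u$ integral and preserves both sums. Repeat until every $p_u$ is integral.

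*Rounding the states.* The function Ψ is linear in each distribution. We can therefore fix the vertices one at a time, each to a state of positive probability, without increasing Ψ. This does not change the selected set. Only states in the support of $z$ are used, so L1 holds.

There are at most $2n$ decisions in total. Evaluating Ψ to additive accuracy $\eta/(20n)$ takes polynomial time and keeps the final value below 1.

*The outcome.* All terms of Ψ are nonnegative, so $\Pi<h+1$ and every $Z<1$. For a global test, this gives $\sum_u(e_u-m_u)<\eta D$. For a test at a selected $v$, restoring the term $e_v-m_v\le3\le\eta D$ gives $\sum_u(e_u-m_u)<2\eta D$.

The number of selected vertices equals its expectation under $z$. So these two sums equal $\varsigma(B_j-\hat B_j)$ and $\varsigma(A_{vj}-\mathbb E_zA_{vj})$, respectively. Taking both signs and using L3 completes the proof. □

**Proof of Lemma 6.** While more than $D$ vertices are not out, change a filler outside $N_G[t]$ to out. Such a filler exists, because L1–L3 imply $d_G[t]+s_2\le D$. At most $2\eta D$ vertices change, and only the counts with $j=0$ are affected.

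Let $X'$ be the set of vertices that are now not out. Then $|X'|\le D$. For $v\in S'$, the new counts satisfy
$$|B_j-\hat B_j|\le2\eta D,\qquad|A_{vj}-\hat A_{vj}|\le5\eta D.$$
By (4) and (5), the new fractional edge set satisfies
$$y(v)\ge\hat x(v,\ell(v))-7\eta D\quad(v\in S'),\qquad|y|\le\Pi<h+1.$$

Orient the pairs of $\overline E(X')$ arbitrarily. Consider the vectors in $[0,1]^{\overline E(X')}$ whose outgoing and incoming weights at each vertex are at least the floors of the corresponding weights of $y$. These constraints form the incidence matrix of a bipartite graph, so the polytope is integral [21]. It contains $y$. Minimizing total weight over it gives an edge set $H'$ with $|H'|\le|y|$ and degrees $x'_v\ge y(v)-2$. In particular, $|H'|\le h$.

Fix $v\in S'$, and let $(a,x)$ witness (6). Put $a'=|\Gamma(v)\cap X'|$ and $x''=\min\{x,x'_v\}$. Since $\eta D\ge2$,
$$a'\ge a-6\eta D,\qquad x''\ge x-44\eta D.$$
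Also, (6) and $a\le d_v$ imply $d_v+x\ge\epsilon^2D$. By the monotonicity of (1), the attack $(X',H')$ gives
$$\sigma(t,v)\ge\frac{a'+x''}{\sqrt{D(d_v+x'')}}\ge\frac{a+x-50\eta D}{\sqrt{D(d_v+x)}}\ge\epsilon-\frac{50\eta}{\epsilon}\ge\epsilon-\delta.$$
Its size is at most $D-d_G[t]+h$. □

**Proof of Lemma 8.** Let $D=|X|$, and note that $r/(D+r)\ge\kappa/2$. For $v\in S$, write $c=a_v+x_v$ and $d=d_v+x_v$. It suffices to show that the new similarity satisfies $\sigma^2\ge\epsilon^2+2\delta$, because $\sigma+\epsilon\le2$.

*Case $|V\setminus X|\ge r$.* Join $r$ vertices outside $X$ to $t$ and to all of $S$. Then
$$\sigma^2\ge\rho:=\frac{(c+r)^2}{(D+r)(d+r)}.$$
From $(D-c)(d-c)\ge0$ and $\epsilon^2Dd\le c^2$, we get $\epsilon^2(D+d)\le(1+\epsilon^2)c$. Therefore
$$(c+r)^2-\epsilon^2(D+r)(d+r)\ge(1-\epsilon^2)\,r(c+r).$$
This gives $\rho-\epsilon^2\ge(1-\epsilon^2)\rho\,r/(c+r)$. In particular $\rho\ge\epsilon^2$, and since $c\le D$, it follows that $\rho-\epsilon^2\ge(1-\epsilon^2)\epsilon^2\kappa/2=2\delta$.

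*Case $|V\setminus X|<r$.* Join $t$ to every vertex. Give each $v\in S$ another $r$ neighbors, or all its missing neighbors if there are fewer. By (2),
$$\sigma^2\ge\frac{\min\{n,d+r\}}{n}\ge\frac{\epsilon^2D+r}{D+r}\ge\epsilon^2+(1-\epsilon^2)\frac\kappa2\ge\epsilon^2+2\delta.$$
In both cases at most $r(|S|+1)$ edges are added. □
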